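\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{Continuous Invariance by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous Invariance Learning (CIL) tests a representation through a game between two regressors of the domain index, only one of which sees the label. Its main theorem says that the game has value zero exactly when the label does not change the conditional mean of the index. The existing proofs known to us solve both regression problems and then compare the two optimal errors. In this paper, we give a proof that computes neither error. The payoff is affine in the domain index, so the index can be replaced by its conditional mean, after which the theorem can be read off. The proof needs no auxiliary lemma, variance, orthogonal projection or Jensen inequality. It covers vector indices and arbitrary labels, and requires only a first moment of the index. As a supplement, we give a short proof of the $\tilde O(1/n)$ finite sample rate of CIL.
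\end{abstract}

\section{Introduction}
A model trained in some domains can fail in others if it relies on features whose relation to the label changes. Invariance learning addresses this by seeking features $\Phi(x)$ given which the label $y$ is independent of the domain index $t$ \citep{irm}. When the index is continuous, as with time or age, each domain may hold a single sample, and comparing domains one by one is unreliable.

\citet{cil} proposed CIL for this setting. It predicts $t$ once from $\Phi(x)$ and once from $(\Phi(x),y)$, and requires the best errors to agree. Their main theorem (their Theorem 2) identifies this requirement with the condition $\E[t|\Phi(x)]=\E[t|\Phi(x),y]$.

\textbf{Existing proofs.} The original proof passes through conditional variances and the equality case of Jensen's inequality. The shortest alternative we know is the classical argument by orthogonal projection. Both split the payoff into two risks and minimize each of them (Section~\ref{sec:existing}).

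\textbf{Our method.} We keep the two losses together, so that $\|t\|^2$ cancels before any expectation is taken. This cancellation is familiar from the theory of scoring rules \citep{savage,banerjee}; see Appendix~\ref{app:related}. Here it turns the game into one that the maximizing player solves by making no error at all. The minimizing player's regression then never has to be solved. The contributions are:
\begin{itemize}
\item A one-paragraph proof of the main theorem at full strength (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). It also applies when every mean squared error is infinite.
\item A separate elementary proof of the finite sample rate (Proposition~\ref{prop:finite}), which the main proof does not use.
\end{itemize}

\section{The Steps Required by Existing Proofs}
\subsection{Preliminaries}
\textbf{Notations.} Fix a featurizer $\Phi$ and put $z=\Phi(x)$. The features $z$ and label $y$ take values in arbitrary measurable spaces, and $t\in\mathbb{R}^d$. Let $\cH$ and $\cG$ be classes of measurable $\mathbb{R}^d$-valued functions of $z$ and of $(z,y)$, respectively. We abbreviate the random vectors $h(z)$ and $g(z,y)$ to $h$ and $g$, and set
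\[
h^*=\E[t|z],\qquad g^*=\E[t|z,y].
\]
Equalities between random vectors hold almost surely. For discrete labels, $h^*=g^*$ thus says that the two means agree almost surely within every class of positive probability.

\textbf{The CIL constraint.} \citet{cil} minimize the prediction loss subject to
\begin{equation}\label{eq:cil}
\min_{h\in\cH}\max_{g\in\cG}\ \E\big[\|h-t\|^2-\|g-t\|^2\big]=0 .
\end{equation}
We impose only the integrability that gives these expressions a meaning: $\E\|t\|<\infty$, and the expectations in (\ref{eq:cil}) exist, with infinite values allowed.

\subsection{Two Routes Through Optimal Risks}\label{sec:existing}
\textbf{Variances and Jensen's inequality.} \citet{cil} first prove a lemma stating that $h^*$ and $g^*$ minimize their respective risks. They write the two minima as expected conditional variances, subtract them, and obtain $\E\|g^*\|^2-\E\|h^*\|^2$. The tower property and the equality case of Jensen's inequality finish the proof.

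\textbf{Orthogonal projection.} The classical route first shows that a regression residual is orthogonal to all square-integrable functions of the regressor $s$, and deduces
\begin{equation}\label{eq:pyth}
\E\|f(s)-t\|^2=\E\|f(s)-\E[t|s]\|^2+\E\|\E[t|s]-t\|^2 .
\end{equation}
It then uses (\ref{eq:pyth}) three times: to show that $h^*$ is optimal, to show that $g^*$ is optimal, and to identify the gap between their risks as $\E\|h^*-g^*\|^2$. One can instead quote that the conditional mean is the unique least-squares predictor, but this moves the work into the quoted result.

Both routes introduce the irreducible error $\E\|g^*-t\|^2$ and later subtract it, so both need it to be finite.

\section{Our Method}
\textbf{Formulation.} The payoff in (\ref{eq:cil}) is
\begin{equation}\label{eq:affine}
\|h-t\|^2-\|g-t\|^2=\|h\|^2-\|g\|^2-2\langle h-g,\,t\rangle .
\end{equation}
Once $(z,y)$ is fixed, this is an affine function of $t$, and the mean of an affine function is its value at the mean. The players may therefore be scored against $g^*$ in place of $t$.

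\subsection{Theoretical Analysis of the Constraint}
The capacity assumptions are Assumptions 2 and 3 of \citet{cil}.
\begin{ass}\label{ass:h} $h^*\in\cH$. \end{ass}
\begin{ass}\label{ass:g} $g^*\in\cG$. \end{ass}

\begin{thm}[Theorem 2 of \citealp{cil}]\label{thm:main}
Under Assumptions~\ref{ass:h} and~\ref{ass:g}, the constraint (\ref{eq:cil}) holds if and only if $\E[t|\Phi(x)]=\E[t|\Phi(x),y]$.
\end{thm}
The proof is in Appendix~\ref{app:main}.

\textbf{The advantage of the substitution.} Against the target $g^*$, the player who sees the label is exactly right. The value is then zero precisely when the other player can be exactly right too. This asks only whether $g^*$ is a function of $z$, which is a question of measurability. In particular, the optimality of $h^*$, with which both existing routes begin, is neither proved nor used.

\textbf{Finite samples.} CIL is trained on the penalized loss
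\[
q(\theta,g)=\ell(w(\Phi(x)),y)+\lambda\big(\|h-t\|^2-\|g-t\|^2\big),\qquad \theta=(w,\Phi,h),
\]
where $w$ is the classifier and functions are now identified with their parameters. Let $Q=\E q$ and $Q^*(\theta)=\sup_gQ(\theta,g)$, and let $\hat Q$ be the average of $q$ over $n$ i.i.d.\ samples. For the output $(\hat\theta,\hat g)$ of a training algorithm, put
\[
\Delta=\sup_g\hat Q(\hat\theta,g)-\inf_\theta\hat Q(\theta,\hat g).
\]
An $(\epsilon_1,\epsilon_2)$-optimal solution of the empirical game has $\Delta\le\epsilon_1+\epsilon_2$. We use the regularity conditions of \citet{cil}, with the parameter sets made explicit and $L$ bounding the joint gradient.

\begin{ass}\label{ass:reg}
The parameters $\theta$ and $g$ range over compact convex Euclidean sets. For every sample, $\|\nabla q\|\le L$ and $\nabla q$ is $\beta$-Lipschitz. The function $Q$ is finite, $\mu$-strongly convex in $\theta$ and $\mu$-strongly concave in $g$. With the algorithm's internal randomness fixed, replacing one sample moves each of $\hat\theta$ and $\hat g$ by at most $\epsilon$.
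\end{ass}

\begin{prop}\label{prop:finite}
Let Assumption~\ref{ass:reg} hold, let $\kappa=1+\beta/\mu$, and fix $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
Q^*(\hat\theta)\le\inf_\theta Q^*(\theta)+\frac{1+\eta}{\eta}\left(\Delta+32\Big[\frac{(1+\eta)L^2}{\mu n}+\kappa L\epsilon+\beta\kappa^2n\epsilon^2\Big]\log\frac5\delta\right).
\]
\end{prop}
The proof is in Appendix~\ref{app:finite}. The bracket is $\tilde O(1/n)$ when $\epsilon=\tilde O(1/n)$. This is also the condition under which the explicit bound of \citet{cil} gives the rate in their Proposition 2.

\section{An Example}
\textbf{Setting.} Let $z$ be constant, let $y$ be uniform on $\{-1,1\}$, and let $t=cy+\xi$. The noise $\xi$ is independent of $y$, with mean zero and infinite variance. Take $\cH$ to be the constants and $\cG$ to be all functions of $y$.

\textbf{Results.} Every regressor has infinite risk, so both routes of Section~\ref{sec:existing} lead to $\infty-\infty$. Yet the payoff (\ref{eq:affine}) is integrable. Substituting $g^*=cy$ for $t$ gives the value $\min_h\E(h-cy)^2=c^2$, which vanishes exactly when $g^*=h^*=0$. If $\cG$ is reduced to the constants, the value is zero for every $c$, so Assumption~\ref{ass:g} cannot be dropped.

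\section{Conclusion and Discussion}
The main theorem of CIL follows from one substitution and the tower property. The substitution also explains why the constraint controls only first moments: two indices with the same conditional mean given $(\Phi(x),y)$ define the same game.

\appendix
\section{Limitation}
The existing proofs of Theorem~\ref{thm:main} are already short, so the saving is modest in absolute length. It consists in removing the least-squares lemma, the outer regression and the comparison of optimal risks. The supplementary Proposition~\ref{prop:finite} recovers the $\tilde O(1/n)$ rate, but not the explicit bound in the appendix of \citet{cil}, which has different constants and is linear in $\epsilon$.

\section{Related Work}\label{app:related}
\textbf{Conditional mean independence.} The gap between the two optimal risks is a known measure of variable importance \citep{williamson,floodgate,pcm}, and \citet{floodgate} record that it vanishes exactly when the conditional means agree. The variance and Jensen argument of \citet{cil} has an unconditional precursor in \citet{cida}.

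\textbf{Differences of losses.} That two squared losses, or two Bregman losses, differ by an affine function of the outcome is classical. It underlies the optimality of the mean for such losses \citep{savage,banerjee,gneiting}. For square-integrable variables, identity (\ref{eq:sub}) below is also the difference of two instances of (\ref{eq:pyth}). We claim no novelty for the identity. Our point is that, applied once to the whole game, it replaces all the steps listed in Section~\ref{sec:existing}.

\textbf{Stability.} \citet{cil} obtain their finite sample bound from the generalization inequalities of \citet{liliu}. \citet{pirau} proves a fast rate for exact empirical saddle points. Our proof borrows from \citet{llnt} the observation that a stable output concentrates around its mean. The Lipschitz bound for the best response is standard.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
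\begin{proof}
By (\ref{eq:affine}), the payoff is affine in $t$ with coefficients determined by $(z,y)$. Averaging over $t$ given $(z,y)$ therefore replaces $t$ by $g^*$:
\begin{equation}\label{eq:sub}
\E\big[\|h-t\|^2-\|g-t\|^2\big]=\E\big[\|h-g^*\|^2-\|g-g^*\|^2\big].
\end{equation}
The right side is largest at $g=g^*\in\cG$, where it equals $\E\|h-g^*\|^2$. So (\ref{eq:cil}) holds if and only if $g^*=h$ for some $h\in\cH$. If $g^*=h^*$, then $h^*\in\cH$ is such an $h$. Conversely, if $g^*=h$ is a function of $z$, then the tower property gives $h^*=\E[g^*|z]=g^*$.
\end{proof}

\textbf{Remark.} The theorem is unchanged if the minimum in (\ref{eq:cil}) is read as an infimum. If that infimum is zero, choose $h_k\in\cH$ with $\E\|h_k-g^*\|^2\le2^{-k}$. Then $\sum_k\|h_k-g^*\|^2$ is finite almost surely, so $g^*=\lim_kh_k$ is again a function of $z$.

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}
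Put $s=\log(5/\delta)>1$. Suppose a Euclidean-valued function $U$ of $n$ independent variables moves by at most $c$ when one variable is replaced, and let $N=\|U-\E U\|$. The Efron--Stein inequality gives $\E N^2\le nc^2/2$, and McDiarmid's inequality gives $\mathbb{P}(N>\E N+a)\le e^{-2a^2/(nc^2)}$ for $a>0$ \citep[Theorems 3.1 and 6.2]{blm}. Hence
\begin{equation}\label{eq:conc}
\|U-\E U\|\le2c\sqrt{ns}\quad\text{with probability at least }1-\delta/5 .
\end{equation}

\begin{proof}
Fix the algorithm's internal randomness. Let $(\theta_0,g_0)$ be a saddle point of $Q$, which exists because $Q$ is continuous and convex-concave on compact convex sets. Let $r(\theta)$ be the maximizer of $Q(\theta,\cdot)$. For $r=r(\theta)$ and $r'=r(\theta')$, strong concavity and the two first-order optimality conditions give
\[
\mu\|r'-r\|^2\le\langle\nabla_gQ(\theta',r')-\nabla_gQ(\theta,r'),\,r'-r\rangle\le\beta\|\theta'-\theta\|\,\|r'-r\| .
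\]
So the points $A=(\hat\theta,r(\hat\theta))$ and $B=(\theta_0,\hat g)$ each move by at most $\kappa\epsilon$ when one sample is replaced.

Since $Q(A)=Q^*(\hat\theta)$ and $Q(B)\le Q^*(\theta_0)=\inf Q^*$, it suffices to bound $\Gamma=Q(A)-Q(B)$. Pass from $A$ to $B$ through $(\hat\theta,g_0)$ and $(\theta_0,g_0)$. Each of the three steps compares a strongly convex or strongly concave function with its optimum, so
\begin{equation}\label{eq:growth}
\Gamma\ge\frac\mu2\big(\|r(\hat\theta)-g_0\|^2+\|\hat\theta-\theta_0\|^2+\|g_0-\hat g\|^2\big)\ge\frac\mu4\|A-B\|^2 .
\end{equation}

Let $F=Q-\hat Q$, $\bar A=\E A$ and $\bar B=\E B$. The points $\bar A$ and $\bar B$ are feasible and deterministic, so $F$ and $\nabla F$ have mean zero there. Replacing one sample moves $\nabla F$ by at most $2L/n$ at every point. Put $\rho=2\kappa\epsilon\sqrt{ns}$ and $\tau=4L\sqrt{s/n}$. By (\ref{eq:conc}), the following five bounds hold together with probability at least $1-\delta$:
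\[
\|A-\bar A\|,\ \|B-\bar B\|\le\rho,\qquad
\|\nabla F(\bar A)\|,\ \|\nabla F(\bar B)\|\le\tau,\qquad
|F(\bar A)-F(\bar B)|\le\tau\|\bar A-\bar B\| .
\]
As $\nabla F$ is $2\beta$-Lipschitz, both $|F(A)-F(\bar A)|$ and $|F(B)-F(\bar B)|$ are then at most $\tau\rho+\beta\rho^2$. Also $\|\bar A-\bar B\|\le\|A-B\|+2\rho$ and $\hat Q(A)-\hat Q(B)\le\Delta$. Therefore
\[
\Gamma\le\Delta+F(A)-F(B)\le\Delta+\tau\|A-B\|+4\tau\rho+2\beta\rho^2 .
\]
By (\ref{eq:growth}), $\tau\|A-B\|\le2\tau\sqrt{\Gamma/\mu}\le\Gamma/(1+\eta)+(1+\eta)\tau^2/\mu$. Rearranging gives
\[
\Gamma\le\frac{1+\eta}{\eta}\Big(\Delta+\frac{(1+\eta)\tau^2}{\mu}+4\tau\rho+2\beta\rho^2\Big),
\]
and inserting the values of $\rho$ and $\tau$ proves the claim.
\end{proof}

\end{document}
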